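\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\gobs}{g^{\mathrm{obs}}}
\newcommand{\udag}{u^\dagger}
\newcommand{\pdag}{p^\dagger}
\newcommand{\tdag}{\tau^\dagger}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\renewcommand{\L}{\mathbf L}
\renewcommand{\H}{\mathbf H}
\newcommand{\Eu}{\overline{\mathcal E}}
\newcommand{\El}{\underline{\mathcal E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Saturation of $\L^1$ data fitting]{$\L^1$ data fitting for Inverse Problems saturates at the square root of the noise level except for bang-bang solutions}
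\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tikhonov regularization with $\L^1$ data fidelity is designed for outliers. We ask how fast it can converge when there are none. We consider finitely smoothing linear operators $T$ and noise of size $\delta$ which is bounded in $\L^q$ or Gaussian with arbitrary correlations. H\"older rates slower than $\sqrt\delta$ are characterized by an approximate source condition and do not depend on $q$. If $\udag=T^*\pdag$, the squared worst-case error under bounded noise is, to leading order, comparable to $\delta(\|\pdag\|_\infty-\|\pdag\|_1)$. The method therefore saturates at $\sqrt\delta$, however smooth $\udag$ is, unless $|\pdag|$ is constant. At these bang-bang solutions it always converges faster, and it can beat $\L^2$ data fitting by a power of $\delta$. We find the exact exponents for constant sources and for smooth switching surfaces, and give an a posteriori parameter choice which attains them.
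\end{abstract}

\maketitle

\section{Introduction}

We consider linear Inverse Problems
\begin{equation}\label{eq:ip}
Tu=g,
\end{equation}
where $T$ maps a real Hilbert space $\X$ into $\L^2(\M)$, and $\M\subset\R^d$ is a bounded Lipschitz domain of volume one. The true solution is $\udag\ne0$, and the data are $\gobs=T\udag+\xi$. We write $\|\cdot\|$ for the norm of $\X$ and $\|\cdot\|_q$ for that of $\L^q(\M)$. If the noise $\xi$ may contain outliers, one often uses the reconstruction
\begin{equation}\label{eq:tik}
\hat u_\alpha=\hat u_\alpha(\xi):=\argmin_{u\in\X}\Big[\|Tu-\gobs\|_1+\frac\alpha2\|u\|^2\Big].
\end{equation}
For impulsive noise, its advantage over the least squares version
\begin{equation}\label{eq:tik2}
\tilde u_\lambda:=\argmin_{u\in\X}\big[\|Tu-\gobs\|_2^2+\lambda\|u\|^2\big]
\end{equation}
has been quantified in \cite{HW14,KWH16}.

B\"atz and Werner \cite{BW25} study \eqref{eq:tik} for data without outliers. For an $a$-times smoothing operator, a solution of Sobolev smoothness $s<a$, Gaussian samples of variance $\sigma^2$ and negligible discretization error, they obtain
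\begin{equation}\label{eq:bw}
\big(\E\|\hat u_\alpha-\udag\|^2\big)^{1/2}=\mathcal O\big(\sigma^{\frac{2s}{2a+2s+d}}\big).
\end{equation}
This is the exponent of the minimax rate under white noise. Their proof, however, uses only the marginal distributions of the noise. It applies to Gaussian noise of pointwise size $\sigma$ with any correlations, and for such noise \eqref{eq:tik2} has the larger exponent $s/(a+s)$. One may thus wonder whether the $d$ in \eqref{eq:bw} comes from the noise or from the method. More generally, how fast can \eqref{eq:tik} converge for regular noise of size $\delta$, and is there any solution at which it is faster than \eqref{eq:tik2}?

For \eqref{eq:tik2}, questions of this kind are settled. With a compact operator of infinite rank, the rate $o(\delta^{2/3})$ occurs only at the zero solution \cite{Gro84,EHN96}, and slower rates are characterized in \cite{Neu97,HWe17}. Outside Hilbert spaces, converse results are known for twisted Bregman distances with a specific a priori parameter choice and solutions of low regularity \cite{Fle18}, and for $\ell^1$ penalties \cite{MH21}. For \eqref{eq:tik}, the source condition $\udag\in T^*\L^\infty$ gives the rate $\mathcal O(\sqrt\delta)$, see \cite{BO04,BB11}. The higher order theory in \cite{Neu09,Gra13} needs a smooth data space and so excludes $\L^1$. We know of no saturation theorem for \eqref{eq:tik}, and of no rate beyond $\sqrt\delta$ for noise which is only known to be small in norm.

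We show that \eqref{eq:tik} saturates at $\sqrt\delta$, but that, unlike for \eqref{eq:tik2}, there is a large class of exceptions. It consists of the solutions $\udag=T^*\pdag$ with $|\pdag|$ constant, which we call bang-bang. Outside this class the H\"older exponent of $\L^1$ fitting is the same for bounded noise as for merely integrable noise, and is never larger than that of $\L^2$ fitting. In particular, the $d$ in \eqref{eq:bw} is caused by the method. Inside the class the rate is $o(\sqrt\delta)$ for noise in $\L^q$, $q>1$. For sufficiently smoothing operators it is exactly $\delta^{2q/(3q+1)}$ if $\pdag$ changes sign along a smooth surface, and this can be faster than \eqref{eq:tik2} even for $q=2$.

All our lower bounds allow $\alpha$ to depend on both $\udag$ and $\xi$. They concern the worst case over a class of noises, and make no claim about independent samples on a very fine grid, where the noise averages out.

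Section 2 contains the setting and the basic estimates. Slow rates are characterized in Section 3, and the saturation theorem is proved in Section 4. Section 5 treats fast rates and the choice of $\alpha$. In Section 6 we turn to Gaussian noise and compare both methods on the test problem of \cite{BW25}. Section 7 lists what remains open.

\section{Error bounds for Tikhonov regularization with $\L^1$ data fidelity}

\subsection{Setup and worst-case errors}

Throughout, $a\in\N$ and the following conditions hold:
\begin{enumerate}
\item[(A1)] $C_T^{-1}\|u\|\le\|Tu\|_{\H^a(\M)}\le C_T\|u\|$ for all $u\in\X$.
\item[(A2)] The range $R(T)$ contains $C_c^\infty(\M)$, and hence $\H_0^a(\M)$.
\end{enumerate}
This covers every isomorphism onto $\H^a(\M)$, as well as operators with boundary conditions such as the one in Section \ref{sec:test}. By (A2), the adjoint $T^*:\L^2(\M)\to\X$ is injective. The constants $c,C>0$ may change from line to line and never depend on $\delta$, $\xi$ or $\alpha$. We write $\asymp$ for two-sided bounds with such constants.

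For $1\le q\le\infty$ we define the \textbf{a priori error} and the \textbf{oracle error} by
\begin{align*}
\Eu_q(\delta)&:=\inf_{\alpha>0}\ \sup_{\|\xi\|_q\le\delta}\|\hat u_\alpha(\xi)-\udag\|,\\
\El_q(\delta)&:=\sup_{\|\xi\|_q\le\delta}\ \inf_{z\in[1/2,1]}\ \inf_{\alpha>0}\|\hat u_\alpha(z\xi)-\udag\|.
\end{align*}
No parameter choice rule has a worst-case error below $\El_q(\delta)$. The factor $z$ makes the lower bounds slightly stronger, so that they carry over to Gaussian noise. Since $|\M|=1$,
\begin{equation}\label{eq:chain}
\El_\infty\le\El_q\le\Eu_q\le\Eu_1 .
\end{equation}

\subsection{Approximate source conditions}

We use the abbreviations
\[
\tau:=1/\alpha,\qquad e:=\hat u_\alpha-\udag,\qquad r:=\gobs-T\hat u_\alpha=\xi-Te,
\]
and set $\hat u_\alpha:=0$ if $\tau=0$. The optimality condition for \eqref{eq:tik}, cf. \cite{CJK10}, states that
\begin{equation}\label{eq:opt}
\hat u_\alpha=T^*p\qquad\text{for some $p$ with}\qquad |p|\le\tau,\quad p\,r=\tau|r|\quad\text{a.e.}
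\end{equation}
Following \cite{Hof06,HH09}, we introduce the \textbf{distance function} and the associated rate
\[
D(\tau):=\min_{\|p\|_\infty\le\tau}\|\udag-T^*p\|,\qquad \omega(\delta):=\inf_{\tau\ge0}\big[D(\tau)+\sqrt{\tau\delta}\big].
\]
The minimum exists by weak compactness. The function $D$ is continuous and nonincreasing, and it tends to zero because $T$ is injective. By \eqref{eq:opt},
\begin{equation}\label{eq:bias}
\|e\|\ge D(\tau)\qquad\text{for all data.}
\end{equation}
All our upper bounds come from the next lemma. The case $v=0$ is standard, and the free element $v$ is what leads to fast rates.

\begin{lemma}\label{lem:upper}
Let $\|p_0\|_\infty\le\tau$, $b:=\udag-T^*p_0$ and $\ell(f):=\tau|f|-p_0f\ge0$. Then
\begin{equation}\label{eq:master}
\|e\|\le2\|b\|+\|v\|+\Big(2\int_\M\ell(\xi+Tv)\Big)^{1/2}\qquad\text{for all }v\in\X.
\end{equation}
In particular,
\begin{equation}\label{eq:basic}
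\|e\|\le2D(\tau)+2\sqrt{\tau\|\xi\|_1}\qquad\text{and}\qquad\Eu_1\le2\omega .
\end{equation}
\end{lemma}

\begin{proof}
Multiply the functional in \eqref{eq:tik} by $\tau$ and insert $u=\udag+w$. As $\langle\udag,w\rangle=\langle b,w\rangle+\int p_0Tw$, the result differs by a constant from
\begin{equation}\label{eq:J}
J(w):=\frac12\|w+b\|^2+\int_\M\ell(\xi-Tw).
\end{equation}
From $J(e)\le J(-v)$ we get $\|e+b\|^2\le\|b-v\|^2+2\int\ell(\xi+Tv)$, which implies \eqref{eq:master}. For \eqref{eq:basic}, take $v=0$ and use $\ell(f)\le2\tau|f|$.
\end{proof}

\subsection{Localization}

The lower bounds will be proved cube by cube. Let $Q_0:=(-\frac12,\frac12)^d$. For a cube $Q=x_Q+h_QQ_0\subset\M$ and a function $f$ we put $f_Q(y):=f(x_Q+h_Qy)$. Note that $h_Q\le1$. We denote by $|F|_a$ the seminorm of order $a$ in $\H^a(Q_0)$, and set
\[
|G|_{-a}:=\max\Big\{\int_{Q_0}G\phi:\ \phi\in\H^a_0(Q_0),\ \|\phi\|_{\H^a}\le1\Big\}\le\|G\|_{\L^2(Q_0)}.
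\]
Fix $\chi\in C_c^\infty(Q_0)$ with $0\le\chi\le1$ and $\chi=1$ on $\frac12Q_0$. For a finite family $\cQ$ of disjoint cubes in $\M$, let $\chi_\cQ:=\sum_{Q\in\cQ}\chi((\cdot-x_Q)/h_Q)$.

\begin{lemma}\label{lem:poincare}
Let $0\le\psi\in C_c^\infty(Q_0)$, $\psi\ne0$. There is $c_0>0$ such that for all $F\in\H^a(Q_0)$ and $z\in[\frac12,1]$
\begin{align}
\|F\|_{\H^a}&\le C_\psi\Big(\int\psi|F|+|F|_a\Big),\label{eq:P1}\\
\int\chi\,|z\chi-F|&\ge c_0-C|F|_a.\label{eq:P2}
\end{align}
\end{lemma}

\begin{proof}
By the Bramble--Hilbert lemma, $\|F-P\|_{\H^a}\le C|F|_a$ for some polynomial $P$ of degree less than $a$. On these polynomials $\int\psi|P|$ is a norm, which gives \eqref{eq:P1}. The function $\chi$ does not agree with a polynomial on $\{\chi>0\}$. Hence $2c_0:=\min_P\int\chi|\chi-P|$ is positive, which gives \eqref{eq:P2}.
\end{proof}

\begin{lemma}\label{lem:local}
For every finite family $\cQ$ of disjoint cubes in $\M$, every $w\in\X$ and every $f\in\L^2(\M)$,
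\[
\sum_{Q\in\cQ}|Q|h_Q^{-2a}|(Tw)_Q|_a^2\le C_T^2\|w\|^2,\qquad
\sum_{Q\in\cQ}|Q|h_Q^{2a}|f_Q|_{-a}^2\le C_T^2\|T^*f\|^2 .
\]
\end{lemma}

\begin{proof}
The first sum equals $\sum_Q|Tw|^2_{\H^a(Q)}$, so (A1) applies. Call the second sum $\Sigma$, let $\phi^Q$ attain the maximum defining $|f_Q|_{-a}$, and set
\[
\phi:=\sum_Qh_Q^{2a}|f_Q|_{-a}\,\phi^Q\big((\cdot-x_Q)/h_Q\big)\in\H_0^a(\M).
\]
Then $\|\phi\|_{\H^a}^2\le\Sigma$ and $\Sigma=\int f\phi=\langle T^*f,T^{-1}\phi\rangle\le C_T\|T^*f\|\sqrt\Sigma$.
\end{proof}

\section{Slow rates and converse results}

By \eqref{eq:basic}, an error of order $\varepsilon$ is achieved if $D(\tau)\le\varepsilon$ for some $\tau\le\varepsilon^2/\delta$. The converse turns out to hold for the increments of $\tau$.

\begin{lemma}\label{lem:incr}
Let $0<\delta\le\varepsilon$ and $\El_\infty(\delta)<\varepsilon$. Then there is $\tau>0$ with $D(\tau)\le\varepsilon$ and
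\[
\tau\le\tau'+C\,\frac\varepsilon\delta\,\big(\varepsilon+D(\tau')\big)\qquad\text{for all }\tau'\ge0,
\]
where $C$ depends only on $T$ and $\M$.
\end{lemma}

\begin{proof}
Fix a cube $B\subset\M$ and define $h$ by $h^a=\eta\delta/\varepsilon$, with a small constant $\eta>0$. Then $B$ contains a family $\cQ$ of disjoint cubes of side $h$ and total volume at least $2^{-d}|B|$. By assumption there are $z\in[\frac12,1]$ and $\tau>0$ such that $\|e\|<\varepsilon$ for the noise $\xi=z\delta\chi_\cQ$. By \eqref{eq:bias}, $D(\tau)\le\varepsilon$.

We apply \eqref{eq:P2} to $F=(Te)_Q/\delta$ and sum over $\cQ$. With Cauchy--Schwarz and Lemma \ref{lem:local} we find
\[
\|r\|_1\ge\sum_Q|Q|\big(c_0\delta-C|(Te)_Q|_a\big)\ge2^{-d}|B|c_0\delta-Ch^a\varepsilon\ge c\delta,
\]
once $\eta$ is small enough. The residual belongs to $R(T)$, and
\[
\|T^{-1}r\|\le C\delta h^{-a}+\varepsilon\le C\varepsilon .
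\]
Let $p'$ attain the minimum defining $D(\tau')$. Then \eqref{eq:opt} yields
\[
(\tau-\tau')\|r\|_1\le\int(p-p')r=\langle\hat u_\alpha-T^*p',T^{-1}r\rangle\le C\varepsilon\big(\varepsilon+D(\tau')\big).\qedhere
\]
\end{proof}

Suppose that $\El_\infty(2^{-j})<\varepsilon_j$ for large $j$, with a nonincreasing sequence $\varepsilon_j\ge2^{-j}$. Let $\tau_j$ be the corresponding values from Lemma \ref{lem:incr}. Taking $\tau'=\tau_j$ at step $j+1$, we obtain
\begin{equation}\label{eq:rec}
D(\tau_j)\le\varepsilon_j,\qquad\tau_{j+1}\le\tau_j+C2^j\varepsilon_j^2 .
\end{equation}

\begin{theorem}\label{thm:converse}
For $0<\nu<\frac12$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\Eu_1(\delta)=\mathcal O(\delta^\nu)$ as $\delta\searrow0$.
\item[(b)] $\El_\infty(\delta)=\mathcal O(\delta^\nu)$ as $\delta\searrow0$.
\item[(c)] $D(\tau)=\mathcal O(\tau^{-\nu/(1-2\nu)})$ as $\tau\to\infty$.
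\end{enumerate}
Moreover, if $D(\tau/2)\le CD(\tau)$ for all $\tau>0$, then $\El_q(\delta)\asymp\Eu_q(\delta)\asymp\omega(\delta)$ for small $\delta$ and all $1\le q\le\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:chain}, (a) implies (b). By \eqref{eq:basic} with $\tau=\delta^{2\nu-1}$, (c) implies (a). Under (b), we use \eqref{eq:rec} with $\varepsilon_j=C2^{-j\nu}$. Summation gives $\tau_j\le C'2^{j(1-2\nu)}$, so $D(C'2^{j(1-2\nu)})\le C2^{-j\nu}$. As $D$ is monotone, (c) follows.

For the last claim, apply Lemma \ref{lem:incr} with $\varepsilon=\max\{2\El_\infty(\delta),\delta\}$ and $\tau'=\tau/2$. This gives $\tau\le C\varepsilon^2/\delta$, and thus $\omega(\delta)\le C\varepsilon$. Since $D(0)>0$, we have $\omega(\delta)\ge c\sqrt\delta$ for small $\delta$. Hence $\omega(\delta)\le C\El_\infty(\delta)$ for small $\delta$, and \eqref{eq:chain} and \eqref{eq:basic} complete the proof.
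\end{proof}

\begin{remark}
Condition (c) means that $\udag$ lies in the real interpolation space $(\X,T^*\L^\infty)_{\theta,\infty}$ with $\theta=\nu/(1-\nu)$. In this range, neither bounded noise nor an oracle for $\alpha$ improves the exponent obtained a priori for noise in $\L^1$.
\end{remark}

\begin{example}\label{ex:point}
Let $a>d/2$ and $x_0\in\M$, and define $\udag$ by $\langle\udag,w\rangle=(Tw)(x_0)$. Let $\psi$ be a bounded function supported in $Q_0$ with $\int\psi P=P(0)$ for all polynomials of degree less than $a$, and put $p_h:=h^{-d}\psi((\cdot-x_0)/h)$. The Bramble--Hilbert lemma and Sobolev's embedding give
\begin{equation}\label{eq:ph}
\|\udag-T^*p_h\|\le Ch^{a-d/2},\qquad\|p_h\|_\infty\le Ch^{-d},\qquad\|p_h\|_2\le Ch^{-d/2}.
\end{equation}
Conversely, testing $\udag-T^*p$ with $T^{-1}\chi((\cdot-x_0)/h)$ shows $1-\tau h^d\le Ch^{d/2-a}D(\tau)$ for small $h$. Hence $D(\tau)\asymp(1+\tau)^{1/2-a/d}$, and Theorem \ref{thm:converse} yields
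\[
\El_q(\delta)\asymp\Eu_q(\delta)\asymp\delta^{\frac{2a-d}{4a}},\qquad1\le q\le\infty .
\]
This is the exponent in \eqref{eq:bw} for $s=a-d/2$.
\end{example}

\section{Bang-bang solutions and saturation}

\subsection{The leading term of the error}

\begin{definition}
We call $\udag$ \textbf{bang-bang} if $\udag=\tdag T^*S$ with a number $\tdag>0$ and a measurable function $S:\M\to\{-1,1\}$.
\end{definition}

The next lemma applies on cubes where $|\pdag|$ stays below $\tau$. On such a cube, a bump in the noise must show up in $Te$ or in the dual variable $p$.

\begin{lemma}\label{lem:cell}
There is $\eta_0=\eta_0(a,d)>0$ with the following property. Let $z\in[\frac12,1]$, $F\in\H^a(Q_0)$, $R:=z\chi-F$ and $G\in\L^2(Q_0)$. If $GR\ge|R|$ a.e., then $|F|_a+|G|_{-a}\ge\eta_0$.
\end{lemma}

\begin{proof}
Let $I:=\int\chi|R|$. If $|F|_a$ is below a suitable constant, then $I\ge c_0/2$ by \eqref{eq:P2}, and $|R|_a\le C$. By \eqref{eq:P1}, $\|\chi R\|_{\H^a}\le C(I+1)\le CI$. Therefore $I\le\int G\chi R\le C|G|_{-a}I$, which bounds $|G|_{-a}$ from below.
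\end{proof}

\begin{theorem}\label{thm:sat}
Let $\udag=T^*\pdag$ with $\pdag\in\L^2(\M)$, and put
\[
\Gamma:=\|\pdag\|_\infty-\|\pdag\|_1\in[0,\infty].
\]
Then, with $c>0$ depending only on $a$, $d$ and $C_T$,
\begin{equation}\label{eq:sat}
c\,\Gamma\le\liminf_{\delta\searrow0}\frac{\El_\infty(\delta)^2}{\delta}\le\limsup_{\delta\searrow0}\frac{\Eu_\infty(\delta)^2}{\delta}\le4\,\Gamma .
\end{equation}
For every $1<q\le\infty$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\udag$ is bang-bang.
\item[(b)] $\Eu_q(\delta)=o(\sqrt\delta)$ as $\delta\searrow0$.
\item[(c)] $\liminf_{\delta\searrow0}\El_q(\delta)/\sqrt\delta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tdag:=\|\pdag\|_\infty$.

\emph{Upper bound.} We may assume $\tdag<\infty$. Write $\pdag=S|\pdag|$ with $|S|=1$. Fix $m>0$ and $w\in\X$, and apply Lemma \ref{lem:upper} with $\tau=\tdag$, $p_0=\pdag$ and $v=m\delta w$. If $|\zeta|\le m\delta$, then $0\le S(\zeta+m\delta S)\le2m\delta$, so that
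\[
\ell(\zeta+m\delta S)\le2m\delta(\tdag-|\pdag|).
\]
We take for $\zeta$ the truncation of $\xi$ at $\pm m\delta$. As $\ell$ is pointwise $2\tdag$-Lipschitz,
\begin{equation}\label{eq:trunc}
\int\ell(\xi+Tv)\le2m\delta\,\Gamma+2\tdag\int(|\xi|-m\delta)_++2\tdag m\delta\,\|Tw-S\|_1 .
\end{equation}
Here $\|v\|=\mathcal O(\delta)$, and $\|Tw-S\|_1$ can be made arbitrarily small by (A2). For $q=\infty$ and $m=1$ the middle term vanishes, and we obtain the upper bound in \eqref{eq:sat}. For $1<q<\infty$ we have $\int(|\xi|-m\delta)_+\le\delta m^{1-q}$, and so
\[
\limsup_{\delta\searrow0}\Eu_q(\delta)^2/\delta\le4m\Gamma+4\tdag m^{1-q}.
\]
If $\Gamma=0$, we let $m\to\infty$. Thus (a) implies (b).

\emph{Lower bound.} Fix $0<\tau'<\tdag$ and let $\gamma:=(\tau'-|\pdag|)_+$. Since $T^*$ is injective, $D(\tau')>0$. For $\tau\le\tau'$ the error is at least $D(\tau')$ by \eqref{eq:bias}, so only $\tau>\tau'$ needs to be considered.

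Fix finitely many disjoint cubes $B_i\subset\M$ and numbers $\gamma_i>0$. Divide $B_i$ into congruent cubes of side $h_i=h_i(\delta)$ such that $h_i^{2a}\gamma_i/\delta\to1$ as $\delta\searrow0$. Let $\cQ$ be the family of all these cubes, and take $\xi=z\delta\chi_\cQ$ with any $z\in[\frac12,1]$. Let $m_Q$ be the mean of $\pdag$ over $Q$. We call $Q\subset B_i$ good if
\[
\tau'-|m_Q|\ge\gamma_i\qquad\text{and}\qquad\|\pdag_Q-m_Q\|_{\L^2(Q_0)}\le\eta_0\gamma_i/2 .
\]
On a good cube, \eqref{eq:opt} shows that $F=(Te)_Q/\delta$ and $G=(p_Q-m_Q)/\gamma_i$ satisfy the hypothesis of Lemma \ref{lem:cell}. Hence
\[
\frac{|(Te)_Q|_a}{\delta}+\frac{|(p-\pdag)_Q|_{-a}}{\gamma_i}\ge\frac{\eta_0}2 .
\]
We have $e=T^*(p-\pdag)$, and both $h_i^{-2a}\delta^2$ and $h_i^{2a}\gamma_i^2$ are asymptotic to $\delta\gamma_i$. For small $\delta$, Lemma \ref{lem:local} therefore gives
\[
\|e\|^2\ge c\,\delta\sum_i\gamma_i\sum_{Q\subset B_i\text{ good}}|Q|,
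\]
uniformly in $z$ and $\tau>\tau'$. The step functions with values $m_Q$ converge to $\pdag$ in $\L^2(B_i)$. By Chebyshev's inequality, the part of $\{x\in B_i:\gamma(x)>\gamma_i\}$ not covered by good cubes has measure tending to zero. Thus
\[
\liminf_{\delta\searrow0}\frac{\El_\infty(\delta)^2}\delta\ge c\sum_i\gamma_i\,\big|\{x\in B_i:\gamma(x)>\gamma_i\}\big| .
\]
Now let the $B_i$ be the dyadic cubes of one generation which lie in $\M$ and on which $\gamma$ has positive mean, and let $\gamma_i$ be half of that mean. As the generation grows, the sum tends to $\frac12\int\gamma$ by Lebesgue's differentiation theorem and dominated convergence. Letting $\tau'\nearrow\tdag$ proves \eqref{eq:sat}.

Finally, (b) implies (c) by \eqref{eq:chain}. By \eqref{eq:chain} and \eqref{eq:sat}, (c) forces $\Gamma=0$, which means that $|\pdag|$ is constant.
\end{proof}

\subsection{Saturation without a source condition}

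A logarithmic gain over $\sqrt\delta$ makes the assumption $\udag\in R(T^*)$ unnecessary, and we can determine the power of the logarithm that is needed.

\begin{theorem}\label{thm:log}
\begin{enumerate}
\item[(a)] If $\El_\infty(\delta)=\mathcal O(\sqrt\delta\,|\log\delta|^{-\beta})$ for some $\beta>\frac12$, then $\udag$ is bang-bang.
\item[(b)] Let $\M=(0,1)$ and $a=2$. Then there exists $\udag\notin R(T^*)$ such that $\Eu_\infty(\delta)=\mathcal O(\sqrt\delta\,|\log\delta|^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use \eqref{eq:rec} with $\varepsilon_j=C2^{-j/2}j^{-\beta}$. Since $\sum j^{-2\beta}<\infty$, the $\tau_j$ are bounded, and $D(\sup_j\tau_j)=0$. So $\udag\in T^*\L^\infty$, and Theorem \ref{thm:sat} applies.

(b) We build a limit of bang-bang solutions whose amplitudes grow slowly. For $j\ge16$ let $N_j$ be an odd integer within distance one of $2j\log j\log\log j$. Start from $h_{16}=\tau_{16}=1$ and $S_{16}\equiv1$, and set
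\[
h_{j+1}:=h_j/N_j,\qquad\tau_{j+1}:=\tau_j/(1-2/N_j).
\]
The function $S_j$ is constant on the intervals of the uniform grid with mesh $h_j$. To obtain $S_{j+1}$, divide each of them into $N_j$ equal parts and reverse the sign on the middle part. From $\log\tau_j=\sum_{i<j}2/N_i+\mathcal O(1)$ we get, for large $j$,
\[
\tau_j\asymp\log\log j,\qquad\Delta_j:=\tau_{j+1}-\tau_j=\frac{2\tau_{j+1}}{N_j}\asymp\frac1{j\log j},\qquad|\log h_j|\asymp j\log j .
\]
On each interval of mesh $h_j$, the function $f_j:=\tau_{j+1}S_{j+1}-\tau_jS_j$ has mean zero, is even about the midpoint, and has $\L^1$ norm at most $2\Delta_jh_j$. It annihilates affine functions there, so $|\int f_j\phi|\le2\Delta_jh_j^2\|\phi''\|_1$ for $\phi\in\H^2(0,1)$. Consequently $\udag:=\lim_j\tau_jT^*S_j$ exists, and
\[
\|\udag-\tau_jT^*S_j\|\le C\Delta_jh_j^2 .
\]

Cut off $S_{j-1}$ smoothly within distance $h_j$ of the grid points of mesh $h_{j-1}$. This produces $w_j\in\X$ with $|Tw_j|\le1$ and $\|w_j\|^2\le Ch_j^{-4}/N_j$, such that $Tw_j=S_{j+1}$ outside a set of measure at most $C/N_j$. Then
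\[
\langle\udag,w_j\rangle\ge\tau_{j+1}(1-C/N_j)-C\to\infty,
\]
which excludes $\udag\in R(T^*)$.

Given a small $\delta$, choose $j$ with $h_{j+1}^4<\delta\le h_j^4$. Apply Lemma \ref{lem:upper} with $\tau=\tau_{j+1}$, $p_0=\tau S_{j+1}$ and $v=\delta w_j$. For $\|\xi\|_\infty\le\delta$, the function $\ell(\xi+Tv)$ vanishes where $Tw_j=S_{j+1}$ and is at most $4\tau\delta$ elsewhere. Hence
\[
\|e\|^2\le C\delta\Big(\Delta_j^2+\frac1{N_j}+\frac{\tau_{j+1}}{N_j}\Big)\le C\delta\Delta_j\le\frac{C\delta}{|\log\delta|}.\qedhere
\]
\end{proof}

\section{Fast rates and their optimality in the bang-bang case}

\subsection{Upper bounds}

Let $\udag=\tdag T^*S$ be bang-bang. For $\tau=\tdag$ and $p_0=\tdag S$ we have $b=0$ and $\ell(f)=2\tdag(-Sf)_+$. The functional \eqref{eq:J} is then that of a support vector machine with labels $S$, cf. \cite{SC08}, in which the noise prescribes the margin. Lemma \ref{lem:upper} gives
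\begin{equation}\label{eq:H}
\Eu_q(\delta)^2\le5H_q(\delta),\quad H_q(\delta):=\inf_{v\in\X}\Big[\|v\|^2+\tdag\sup_{\|\xi\|_q\le\delta}\int(|\xi|-S\,Tv)_+\Big].
\end{equation}
With $v=m\delta w$, the integral is at most $\int(|\xi|-m\delta)_++m\delta\|Tw-S\|_1$. As after \eqref{eq:trunc}, it follows that $H_q(\delta)=o(\delta)$ for $q>1$.

We say that $S$ satisfies the \textbf{margin condition} of order $k\ge0$ if there is $w\in\X$ with
\begin{equation}\label{eq:margin}
S=\sign Tw\qquad\text{and}\qquad\int_Z|Tw|\ge|Z|^{k+1}\quad\text{for all measurable }Z\subset\M .
\end{equation}
Up to rescaling $w$, this means $|Tw|\ge c$ if $k=0$, and $|\{|Tw|\le t\}|\le Ct^{1/k}$ if $k>0$. Conditions of this form are familiar from classification \cite{MT99} and from bang-bang control \cite{WW11}.

\begin{theorem}\label{thm:fast}
Let $\udag=\tdag T^*S$ be bang-bang, let \eqref{eq:margin} hold, and let $1<q\le\infty$. Then $H_q(\delta)=\mathcal O(\delta^{2\nu})$ and $\Eu_q(\delta)=\mathcal O(\delta^\nu)$, where
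\[
\nu=\nu(k,q):=\frac{k+1}{2k+1+1/q}>\frac12 .
\]
\end{theorem}

\begin{proof}
Put $\varepsilon:=\delta^\nu$ and $\rho:=\varepsilon^{1/(k+1)}$, so that $\delta=\varepsilon^2\rho^{1/q-1}$. Take $v=\varepsilon w$ in \eqref{eq:H}. Let $Z:=\{|\xi|>\varepsilon|Tw|\}$ and $t:=|Z|/\rho$. By H\"older's inequality and \eqref{eq:margin},
\[
\int(|\xi|-\varepsilon|Tw|)_+\le\delta|Z|^{1-1/q}-\varepsilon|Z|^{k+1}=\varepsilon^2\big(t^{1-1/q}-t^{k+1}\big)\le\varepsilon^2.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

Noise which is concentrated on a thin layer can be treated as an outlier by increasing $\tau$. To defeat all values of $\tau$ with one noise function, we let it decay like the inverse distance from a hypersurface.

\begin{theorem}\label{thm:lower}
Let $\udag=\tdag T^*S$ be bang-bang, $1<q\le\infty$, $k\in\{0,1\}$ and $a>k+d/2$. If $k=0$, assume that $S$ is constant on some ball. If $k=1$, assume that on some ball $S$ is the sign of a smooth function which has a zero with nonvanishing gradient there. Then $\El_q(\delta)\ge c\,\delta^{\nu(k,q)}$ for small $\delta$.
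\end{theorem}

\begin{proof}
By scaling and symmetry we may assume that $\tdag=1$, and that $S=1$ on the ball if $k=0$. There is a diffeomorphism, smooth up to the boundary, from $Q_0$ onto a small set $U\Subset\M$ in whose coordinates $S=(\sign x_1)^k$. Composition with it and multiplication by its Jacobian preserve $\H^a$ and $\H^a_0$. Lemma \ref{lem:local} therefore holds in these coordinates with another constant, and we identify $U$ with $Q_0$. We take $U$ so small that $S$ is constant on a cube $B\subset\M$ disjoint from $U$.

For small $\varepsilon>0$ put $\rho:=\varepsilon^{1/(k+1)}$, and let $\cQ$ be a division of $B$ into congruent cubes of side $\asymp\varepsilon^{1/a}$. Define
\[
\xi_0:=\varepsilon^2\chi_\cQ-\frac{\varepsilon^2S}{\max\{|x_1|,\rho\}}\,\mathbf 1_U .
\]
Since $q>1$, we have $\|\xi_0\|_q\le C\varepsilon^2\rho^{1/q-1}=C\varepsilon^{1/\nu}$. It suffices to prove $\|e\|\ge c\varepsilon$ for $\xi=z\xi_0$, uniformly in $z\in[\frac12,1]$ and $\tau>0$. Note that $e=T^*(p-S)$. Let $t_0$ be a small constant, fixed below, and let $\varepsilon\le t_0$. The constants $C$ do not depend on $t_0$.

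If $\tau\ge1+t_0$, then Lemma \ref{lem:cell} applies on each $Q\in\cQ$ with $F=(Te)_Q/\varepsilon^2$ and $G=(p-S)_Q/t_0$. Lemma \ref{lem:local} then gives $\|e\|\ge ct_0\varepsilon$. In the remaining case $\tau<1+t_0$, we assume $\|e\|\le t_0\varepsilon$ and derive a contradiction.

\emph{Step 1: Choice of a cube.} Let $t:=\max\{\tau-1,\varepsilon\}\le t_0$. Define $h\le1$, $A$ and $\mu$ by
\[
t^2h^{2a+1}=\varepsilon^2,\qquad A:=th^{2a}=\frac{\varepsilon^2}{th},\qquad\mu:=t^{1/(k+1)} .
\]
The set $U$ contains disjoint cubes of side $h$, centered on $\{x_1=0\}$, of total volume at least $2^{1-d}h$. Since $h^{-2a}A^2=h^{2a}t^2=\varepsilon^2/h$, Lemma \ref{lem:local} shows that for one of these cubes $Q$
\begin{equation}\label{eq:small}
|F|_a+|G|_{-a}\le Ct_0,\qquad\text{where}\quad F:=\frac{(Te)_Q}A,\quad G:=\frac{(p-S)_Q}t .
\end{equation}
In the rescaled variable we still have $S=(\sign y_1)^k$. The rescaled noise and residual are
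\[
\Xi:=\frac{\xi_Q}A=-\frac{z\,t\,S}{\max\{|y_1|,\rho/h\}},\qquad R:=\Xi-F .
\]
From $a\ge k+1$ we get $\varepsilon=th^{a+1/2}\le th^{k+1}$, that is, $\rho/h\le\mu$. Put $\Lambda:=2^{d+1}$, and take $t_0$ so small that $\Lambda\mu\le\frac14$.

\emph{Step 2: We show $\|F\|_{\H^a}\le Ct_0$.} If $t=\varepsilon$, then $h=1$ and $A=\varepsilon$, and the claim follows from (A1). Otherwise $t=\tau-1$, and $GR\ge|R|$ by \eqref{eq:opt}. Fix a nonzero function $0\le\psi\in C_c^\infty(Q_0\cap\{y_1>\frac14\})$. On its support $\Xi=-zt/y_1$, so \eqref{eq:small} yields
\[
\int\psi|R|\le\int G\psi R\le Ct_0\|\psi R\|_{\H^a}\le Ct_0\big(t+\|F\|_{\H^a}\big).
\]
By \eqref{eq:P1} and \eqref{eq:small}, $\|F\|_{\H^a}\le Ct_0+Ct_0\|F\|_{\H^a}$, which proves the claim for small $t_0$. By Sobolev's embedding, we may now assume that $F$ and its derivatives up to order $k$ are bounded by $1/(4\Lambda^2)$.

\emph{Step 3: The residual has the wrong sign on a layer.} For $|y_1|\le\Lambda\mu$ we have $S\,\Xi\le-\mu^k/(2\Lambda)$. If $k=0$, it follows that $SR<0$ on this whole layer. If $k=1$, write $y=(y_1,y')$. For each $y'$, consider a side of $\{y_1=0\}$ on which $S\,F(0,y')\ge0$. On this half of the layer $SF\ge-\mu/(4\Lambda)$, and again $SR<0$.

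By \eqref{eq:opt}, $SG=-(1+\tau)/t\le-1/t$ wherever $SR<0$, and $SG\le1$ everywhere. Since $\chi=1$ on $\frac12Q_0$,
\[
\int G\,y_1^k\chi=\int SG\,|y_1|^k\chi\le1-\frac{2^{1-d}(\Lambda\mu)^{k+1}}{(k+1)\,t}\le1-2^{-d}\Lambda=-1 .
\]
Thus $|G|_{-a}\ge1/\|y_1^k\chi\|_{\H^a}$, which contradicts \eqref{eq:small} for small $t_0$.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $1<q\le\infty$ and $\udag=\tdag T^*\sign\phi$, where $\tdag>0$ and $\phi\in R(T)$ is smooth in a neighborhood of $\overline\M$. Then the following holds for small $\delta$.
\begin{enumerate}
\item[(a)] If $a>d/2$ and $\phi$ has no zero in $\overline\M$, then $\El_q(\delta)\asymp\Eu_q(\delta)\asymp\delta^{q/(q+1)}$.
\item[(b)] If $a>1+d/2$, $\phi$ has a zero in $\M$, and $\nabla\phi\ne0$ at all its zeros in $\overline\M$, then $\El_q(\delta)\asymp\Eu_q(\delta)\asymp\delta^{2q/(3q+1)}$.
\end{enumerate}
For $q=\infty$ the exponents are $1$ and $\frac23$.
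\end{corollary}

\begin{proof}
In (a) we have $|\phi|\ge c$, and in (b) we have $|\{|\phi|\le t\}|\le Ct$. So Theorems \ref{thm:fast} and \ref{thm:lower} apply with $k=0$ and $k=1$, respectively.
\end{proof}

\subsection{An a posteriori parameter choice}

So far the fast rates were obtained with $\alpha=1/\tdag$, which is unknown in practice. They can also be reached from $\gobs$, $q$ and $\delta$ alone. Let
\[
\kappa_q:=\inf\big\{\|p\|_\infty:\ \|TT^*p-\gobs\|_q\le2\delta\big\},\qquad\hat\tau:=\min\{\kappa_q,2\kappa_1\}.
\]
These are convex problems, and a finite infimum is attained by weak compactness.

\begin{theorem}\label{thm:rule}
Let $\|\xi\|_q\le\delta$ and $\alpha=1/\hat\tau$. Then $\|e\|\le12\,\omega(\delta)$ for every $\udag$. If $\udag$ is bang-bang, then also $\|e\|^2\le CH_q(3\delta)$ for small $\delta$.
\end{theorem}

In particular, this one rule attains the rates of Theorems \ref{thm:converse} and \ref{thm:fast}, the rate $\mathcal O(\sqrt\delta)$ on $T^*\L^\infty$, and, for $q>1$, the rate $o(\sqrt\delta)$ at every bang-bang solution.

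\begin{proof}
Let $\tau_*>0$ solve $D(\tau_*)=\sqrt{\tau_*\delta}=:\omega_*$. By monotonicity, $\omega_*\le\omega(\delta)$. Let $p_*$ attain $D(\tau_*)$, and consider \eqref{eq:J} for exact data, $\tau=2\tau_*$ and $p_0=p_*$. Its minimizer $e_0$ satisfies
\[
\tau_*\|Te_0\|_1\le J(e_0)\le J(0)=\tau_*\delta/2 .
\]
With \eqref{eq:opt}, this shows $\kappa_1\le2\tau_*$. Let $p_1$ attain $\kappa_1$ and put $b_1:=\udag-T^*p_1$. Then $\|Tb_1\|_1\le3\delta$ and
\[
\|b_1\|^2=\langle\udag-T^*p_*,b_1\rangle+\int(p_*-p_1)Tb_1\le\omega_*\|b_1\|+9\omega_*^2 .
\]
Hence $D(\kappa_1)\le\|b_1\|\le4\omega_*$. Since $\kappa_1\le\hat\tau\le4\tau_*$, the first claim follows from \eqref{eq:basic}.

Now let $\udag=\tdag T^*S$. Then $\kappa_q\le\tdag$. Since $D(\kappa_1)\le4\omega(\delta)\to0$ and $D(\tdag/2)>0$, we have $2\kappa_1>\tdag$ for small $\delta$, and so $\hat\tau=\kappa_q$. Let $p_0$ attain $\kappa_q$, and set
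\[
f:=\tdag-Sp_0\in[0,2\tdag],\qquad b:=\udag-T^*p_0=T^*(fS).
\]
Fix $v\in\X$ and let $I:=\tdag\sup_{\|\zeta\|_q\le3\delta}\int(|\zeta|-S\,Tv)_+$. As $\|Tb\|_q\le3\delta$,
\[
\|b\|^2-\langle b,v\rangle=\int fS\,(Tb-Tv)\le2I,
\]
so $\|b\|\le\|v\|+\sqrt{2I}$. Because $\hat\tau\le\tdag$, the function $\ell$ of Lemma \ref{lem:upper} obeys $\ell(\zeta)\le2\tdag(-S\zeta)_++fS\zeta$. Therefore
\[
\int\ell(\xi+Tv)\le2I+\int fS\,(\xi-Tv)+2\langle b,v\rangle\le4I+2\|b\|\|v\| .
\]
Now \eqref{eq:master} gives $\|e\|^2\le C(\|v\|^2+I)$, and we minimize over $v$.
\end{proof}

\section{Application to Gaussian noise and comparison with $\L^2$ data fitting}

\subsection{Gaussian case}

Let $\mathcal G_\sigma$ be the class of jointly measurable centered Gaussian fields on $\M$ with $\E\,\xi(x)^2\le\sigma^2$ for all $x$. It contains the piecewise constant extensions of discretized white noise of variance $\sigma^2$ on any grid. We define
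\begin{align*}
\Eu_{\mathrm G}(\sigma)^2&:=\inf_{\alpha>0}\ \sup_{\xi\in\mathcal G_\sigma}\E\,\|\hat u_\alpha(\xi)-\udag\|^2,\\
\El_{\mathrm G}(\sigma)^2&:=\sup_{\xi\in\mathcal G_\sigma}\E\,\inf_{\alpha>0}\|\hat u_\alpha(\xi)-\udag\|^2 .
\end{align*}

\begin{corollary}\label{cor:gauss}
We have $c\,\El_\infty\le\El_{\mathrm G}\le\Eu_{\mathrm G}\le2\omega$. If $\udag$ is bang-bang, then $\Eu_{\mathrm G}(\sigma)=o(\sqrt\sigma)$. If in addition \eqref{eq:margin} holds with $k>0$, then $\Eu_{\mathrm G}(\sigma)=\mathcal O(\sigma^{\nu(k,\infty)})$.

Consequently Theorem \ref{thm:converse}, the equivalence in Theorem \ref{thm:sat}, Theorem \ref{thm:log}(a) and Corollary \ref{cor:exact}(b) hold for $\El_{\mathrm G}$ and $\Eu_{\mathrm G}$, with the exponents for $q=\infty$.
\end{corollary}

\begin{proof}
If $\|\xi_0\|_\infty\le\sigma$ and $z$ is standard normal, then $z\xi_0\in\mathcal G_\sigma$, and $z\in[\frac12,1]$ with positive probability. This gives the lower bound. The bound $2\omega$ follows from \eqref{eq:basic} and $\E\|\xi\|_1\le\sigma$.

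For $m\ge0$ we have $\E(|\xi(x)|-m\sigma)_+\le\sigma\exp(-m^2/2)$. Inserting this into \eqref{eq:trunc} with $\delta=\sigma$ proves the second claim. Under \eqref{eq:margin} we have $|\{|Tw|\le t\}|\le t^{1/k}$, and hence
\[
\E\int(|\xi|-\varepsilon|Tw|)_+\le\sigma\int\exp\Big(-\frac{\varepsilon^2|Tw|^2}{2\sigma^2}\Big)\le C\sigma\Big(\frac\sigma\varepsilon\Big)^{1/k}.
\]
For $\varepsilon=\sigma^{\nu(k,\infty)}$ the right-hand side is $C\varepsilon^2$, and Lemma \ref{lem:upper} with $v=\varepsilon w$ gives the third claim.
\end{proof}

\subsection{Comparison of the two methods}

For \eqref{eq:tik2}, spectral calculus gives the classical estimate
\begin{equation}\label{eq:l2}
\|\tilde u_\lambda-\udag\|\le\|\udag-T^*p\|+\frac{\sqrt\lambda}2\|p\|_2+\frac{\|\xi\|_2}{2\sqrt\lambda},\qquad p\in\L^2(\M).
\end{equation}
Its a priori error for $\|\xi\|_2\le\delta$ is therefore at most $\omega(\delta)$. Combining this with Theorems \ref{thm:converse} and \ref{thm:log}(a), we obtain:

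\begin{corollary}\label{cor:compare}
Suppose that $\udag$ is not bang-bang and that $\El_\infty(\delta)=\mathcal O(\delta^\nu)$. Then $\nu\le\frac12$, and for $\|\xi\|_2\le\delta$ the method \eqref{eq:tik2} attains $\mathcal O(\delta^{\nu'})$ for every $\nu'\le\nu$ with $\nu'<\frac12$.
\end{corollary}

The gap can be a power of $\delta$. In Example \ref{ex:point}, \eqref{eq:ph} and \eqref{eq:l2} give the exponent $\frac{2a-d}{4a-d}$ for \eqref{eq:tik2}, while that of \eqref{eq:tik} is exactly $\frac{2a-d}{4a}$.

\subsection{Test problem}\label{sec:test}

The operator used in \cite{HW14,BW25} acts on $\X=\L^2(0,1)$ by
\[
(Tu)(x)=\int_0^1\min\{x(1-y),y(1-x)\}\,u(y)\,\mathrm dy .
\]
It is an isomorphism onto $\H^2\cap\H_0^1$, so (A1) and (A2) hold with $a=2$. Table \ref{tab} lists the exact exponents for three solutions, the first of which is the one simulated in \cite{BW25}. In each case the a priori and the oracle error have the same order.

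\begin{table}[ht]
\centering
\begin{tabular}{l|cc|c}
&\multicolumn{2}{c|}{$\L^1$ fitting}&$\L^2$ fitting\\
$\udag$&$q=2$&$q=\infty$ or $\mathcal G_\sigma$&$q\ge2$ or $\mathcal G_\sigma$\\\hline
$\min\{x,1-x\}$&$3/8$&$3/8$&$3/7$\\
$\sin\pi x$&$1/2$&$1/2$&$2/3$\\
$T(\sign\sin2\pi x)$&$4/7$&$2/3$&$5/9$
\end{tabular}
\medskip
\caption{Exact exponents of the worst-case error for the test problem.}\label{tab}
\end{table}

For $\L^1$ fitting, the first row is Example \ref{ex:point} with $x_0=\frac12$, up to a factor $2$ in $\udag$. The second row follows from \eqref{eq:basic} and Theorem \ref{thm:sat} with $\pdag=\pi^2\sin\pi x$. The third is Corollary \ref{cor:exact}(b). Corollary \ref{cor:gauss} covers the Gaussian class.

For $\L^2$ fitting, we expand in the eigenfunctions $\sin j\pi x$ of $T$, whose eigenvalues are $(j\pi)^{-2}$. The first solution has coefficients of exact order $j^{-2}$ for odd $j$, and the third of exact order $j^{-3}$ for $j\equiv2\pmod4$. Their other coefficients vanish. The bias of \eqref{eq:tik2} increases with $\lambda$, and for $\lambda\le1$ it is of exact order $\lambda^{s/4}$, with $s=\frac32,4,\frac52$ in the three rows. The noise contributes at most $\|\xi\|_2/(2\sqrt\lambda)$, which gives $\mathcal O(\delta^{s/(s+2)})$.

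Conversely, take $\xi=z\delta\sin j\pi x$ with $j\in4\N$ and $j\asymp\delta^{-1/(s+2)}$. Its contribution is orthogonal to the bias, and is at least $c\delta j^2$ if $\lambda\le j^{-4}$. For larger $\lambda$ the bias is at least $cj^{-s}$. So the exponent $s/(s+2)$ is exact.

\section{Conclusion}

In the worst case over regular noise, neither data fidelity term dominates the other. For finitely smoothing operators, $\L^1$ fitting gains no H\"older exponent from the regularity of the noise below the rate $\sqrt\delta$, and more smoothness of the solution does not take it past this rate. A source element of constant modulus does. At such solutions $\L^1$ fitting can be faster than $\L^2$ fitting, and the gain grows as the noise becomes less impulsive.

Some questions remain open. We have proved that the exponent in Theorem \ref{thm:fast} is sharp only for $k=0$ and $k=1$, and we have no characterization of the sign patterns which give a prescribed exponent above $\frac12$. The rule of Theorem \ref{thm:rule} needs a deterministic noise level. Finally, the lower bounds use the linearity of $T$ and the quadratic penalty, and it would be useful to identify the exceptional solutions for other penalties and for severely ill-posed problems.

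\end{document}
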